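# Online Change-point Detection without Randomisation for Matrix-valued Time Series with Two-way Factor Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Kong, Trapani and Yu monitor a matrix factor model through the first non-spiked eigenvalue of a rolling second moment matrix. The null law of that sequence was unknown, so they shrink it towards zero and add artificial Gaussian noise. We derive the missing law for worst-case monitoring. After a data-driven standardisation, the maximum of the eigenvalue over the monitoring horizon is asymptotically Gumbel, with explicit norming sequences free of nuisance parameters. This holds even when the horizon is so short that all the windows overlap. The errors may be non-Gaussian, with unknown separable correlation across rows, columns and time. The resulting scheme is not randomised and has exact asymptotic level. It has a sharp detection threshold, which for $p_1\times p_2$ observations lies a factor of order $p_1p_2$ below the strength of the pervasive breaks treated previously. It detects pervasive breaks at the first post-break observation, and we obtain its exact first-order delay for weak breaks.

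## 1 Introduction

Let $X_t$ be a time series of $p_1\times p_2$ matrices with the two-way factor structure
$$X_t=RF_tC'+E_t .\tag{1.1}$$
Here $R$ is $p_1\times k_1$, $C$ is $p_2\times k_2$, $F_t$ contains the common factors and $E_t$ is idiosyncratic. We want to raise an alarm soon after the space spanned by $R$ moves or grows.

He, Kong, Trapani and Yu (2024), henceforth HKTY, track the $(k_1+1)$-th eigenvalue of a projected second moment matrix over a rolling window of length $m$. They transform it into a sequence $\psi_\tau$ that vanishes under the null, and they monitor $z_\tau+\psi_\tau$, where the $z_\tau$ are simulated standard normals. The null limits in their Theorems 1 and 3 (we use the numbering of the arXiv version) are therefore those of the simulated noise. This has two costs. Two users of the same data can reach different decisions, and a break must be very large to survive the transformation. HKTY leave the distribution of the eigenvalue itself as an open question.

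### 1.1 Literature review

Model (1.1) is due to Wang, Liu and Chen (2019), and the projection technique to Yu et al. (2022). Randomised monitoring of factor models began with Barigozzi and Trapani (2020). Recent work on breaks in matrix and tensor factor models concerns offline detection (Zhang, Cen and Cho, 2026; Cen and Cho, 2026).

For one sample of independent vectors, the largest non-spiked eigenvalue has a Tracy–Widom limit (Johnstone, 2001; Cai, Han and Pan, 2020). This does not determine the law of a maximum over overlapping windows. The closest work on that problem is Xie, Xie and Moustakides (2020). For Gaussian white noise they give two approximations to the run length of the rolling largest eigenvalue. One ignores serial correlation, and the other uses a Gaussian random field formula.

Dörnemann et al. (2025) monitor the largest eigenvalues of a series of Wigner matrices. Dörnemann and Paul (2024) study spiked eigenvalues offline, and Bao et al. (2026) monitor linear spectral statistics. For nested minors of Wigner matrices, Paquette and Zeitouni (2017) find the almost sure size of the extremes in the Gaussian unitary case, and Bao et al. (2025) prove decorrelation.

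### 1.2 Contributions and structure of the paper

We make three contributions.

1. Theorem 1 gives the Gumbel limit of HKTY's Theorem 3 for the eigenvalue itself, with no randomisation and no tuning function. It covers every polynomial horizon of order at least $m$.
2. Theorem 2 gives the exact detection threshold of this scheme. The squared singular value created by the break must be of order $m$, against $mp_1p_2$ for the breaks in HKTY's power theorems.
3. Theorem 3 determines the detection delay, which HKTY discuss heuristically.

These conclusions need a more structured error model than HKTY's, and a window length proportional to $p_1$. Section 4.2 discusses both restrictions.

Section 2 sets out the model and two spectral lemmas. Section 3 presents the monitoring scheme, Section 4 treats the delay and the scope of the results, and Section 5 concludes. Technical assumptions and all proofs are in the Appendix.

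We write $\lambda_i(\cdot)$ for eigenvalues in decreasing order, $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The constant $c\in(0,1/3)$ is fixed and may be arbitrarily small, whereas $c_0>0$ may change from line to line. The symbol $\lesssim$ hides a constant. Limits are taken as $m\to\infty$.

## 2 Model setup and spectra preliminaries

We observe $X_t=S_t+E_t$, where $S_t=RF_tC'$ until a break occurs. The errors follow
$$E_t=\sum_{i=1}^{\nu}\psi_iE_{t-i}+U^{1/2}\Xi_tV^{1/2},\tag{2.1}$$
where $\Xi_t$ has i.i.d. standardised entries. Their law, the scalars $\psi_i$ and the matrices $U,V$ are unknown. The error design in HKTY's simulations is the Gaussian case with $\nu=1$. The integers $k_1,k_2\ge1$ and $\nu\ge0$ are fixed, and are known or consistently estimated. Assumptions B1–B3 in Appendix A give the details.

The horizon is $T=T_m$. Throughout, we put
$$p=p_1,\qquad k=k_2,\qquad n=km .$$

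We standardise the data using three consecutive calibration blocks $\mathcal T_1,\mathcal T_2,\mathcal T_3$ of length $m$. They end at $t=0$ and are preceded by $\nu$ initial values.

* Let $Q$ contain the $k$ leading eigenvectors of $\sum_{\mathcal T_1}X_t'X_t$, and put $P=I-QQ'$. Let $\hat\psi_i$ be the coefficients in the pooled least squares regression of $X_tP$ on its $\nu$ lags over $\mathcal T_1$. Put $\tilde X_t=X_t-\sum_i\hat\psi_iX_{t-i}$.
* Let $\hat U=(mp_2)^{-1}\sum_{\mathcal T_2}\tilde X_tP\tilde X_t'$.
* From the $p\times n$ matrix $[\hat U^{-1/2}\tilde X_tQ]_{t\in\mathcal T_3}$ subtract its best rank $k_1$ approximation. Call the residual blocks $\hat N_t$, and let $\hat\Omega=(mp)^{-1}\sum_{\mathcal T_3}\hat N_t'\hat N_t$.

The second step relies on the two-way structure. The columns discarded by the projection supply about $mp_2$ observations from which to learn $U$.

Define
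$$Y_t=\hat U^{-1/2}\tilde X_tQ\hat\Omega^{-1/2},\qquad \mathbf Y_\tau=[Y_{\tau+1},\dots,Y_{\tau+m}],\qquad \hat\lambda_{i,\tau}=\lambda_i(\mathbf Y_\tau\mathbf Y_\tau').$$
Let $\mathbf M_\tau$ be the result of applying the same linear operations to $S_t$, and put
$$\vartheta_{i,\tau}=\lambda_i(\mathbf M_\tau\mathbf M_\tau')/\sqrt{np}.$$

The norming sequences are
$$\mu=(\sqrt n+\sqrt p)^2,\qquad \sigma=\sqrt\mu\,(n^{-1/2}+p^{-1/2})^{1/3},$$
$$\mathcal L=\ln\frac{T\mu}{2\sqrt\pi\,m\sigma^2},\qquad s_T=\Big\{\tfrac32\mathcal L+\tfrac14\ln\big(\tfrac32\mathcal L\big)\Big\}^{2/3},\qquad u(v)=\mu+\sigma\Big(s_T+\frac v{\sqrt{s_T}}\Big).$$

For i.i.d. $N(0,I_p)$ vectors $z_i$, $i\in\mathbb Z$, write $Z_j=[z_{j+1},\dots,z_{j+n}]$. The first lemma ties the monitored eigenvalue to this Gaussian sequence, and the second describes the extremes of that sequence. Assumptions C1 and C2 are stated in Section 3.

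**Lemma 1.** *Let Assumptions B1–B3 and C1–C2 hold. Fix $v\in\mathbb R$ and $\epsilon>0$, and put $u=u(v)$ and $\delta=n^{-1/6-c/10}$. On an enlarged probability space one can construct the $z_i$, independent of the calibration sample and of $\{S_t\}$, with the following property. With probability tending to one, for all $1\le\tau\le T$:*

*(a) if $\vartheta_{k_1+1,\tau}\ge1+\epsilon$, then $\hat\lambda_{k_1+1,\tau}>u$;*

*(b) if $\vartheta_{k_1+1,\tau}\le1-\epsilon$ and $\|Z_{k\tau}\|\le\sqrt u-2\delta$, then $\hat\lambda_{k_1+1,\tau}\le u$;*

*(c) if $\vartheta_{k_1,\tau}\ge1+\epsilon$ and $\|Z_{k\tau}\|\ge\sqrt u+2\delta$, then $\hat\lambda_{k_1+1,\tau}>u$.*

**Lemma 2.** *Under Assumption C2, for every $v\in\mathbb R$,*
$$P\Big(\max_{1\le\tau\le T}\|Z_{k\tau}\|^2\le u(v)\Big)\to\exp(-e^{-v}).$$
*The probability that $u(v)$ is exceeded at one of $T'$ given consecutive values of $\tau$ is $O(T'/T)+o(1)$.*

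## 3 Online changepoint detection

**Assumption C1.** $S_t=RF_tC'$ for $t\le m$. The whole sequence $\{S_t\}$ is independent of $\{\Xi_t\}$, and its columns lie in a subspace of bounded dimension.

**Assumption C2.** The ratio $p_1/(k_2m)$ has a limit in $(0,\infty)\setminus\{1\}$. Also $m^{2/3+c}\le p_2\le m^{1/c}$ and $cm\le T\le m^{1/c}$.

The first part of Assumption C2 is a rule for choosing the window length. The condition on $p_2$ allows square matrices. The null hypothesis is that $S_t=RF_tC'$ for all $t$.

### 3.1 The worst-case monitoring scheme

**Theorem 1.** *Let Assumptions B1–B3 and C1–C2 hold. Under the null, for every $v\in\mathbb R$,*
$$P\left(\sqrt{s_T}\Big\{\max_{1\le\tau\le T}\frac{\hat\lambda_{k_1+1,\tau}-\mu}{\sigma}-s_T\Big\}\le v\right)\to\exp(-e^{-v}).$$

The stopping time
$$\hat\tau=\min\{\tau\le T:\hat\lambda_{k_1+1,\tau}>u(v_\alpha)\},\qquad v_\alpha=-\ln(-\ln(1-\alpha)),$$
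with $\min\emptyset=\infty$, therefore has false alarm probability tending to $\alpha$. The critical value depends only on $(m,p_1,k_2,T,\alpha)$.

The ratio $T\mu/(m\sigma^2)$ inside $\mathcal L$ has order $T/m^{2/3}$. It would be wrong to count either $T$ or $T/m$ independent windows, because exceedances come in clusters of length $m^{2/3}$, up to a logarithmic factor.

### 3.2 Power

**Theorem 2.** *Let Assumptions B1–B3 and C1–C2 hold, and fix $\epsilon>0$.*

*(i) If $\max_{\tau\le T}\vartheta_{k_1+1,\tau}\le1-\epsilon$ with probability tending to one, then $\limsup P(\hat\tau\le T)\le\alpha$.*

*(ii) Let $\tau_+=\min\{\tau\le T:\vartheta_{k_1+1,\tau}\ge1+\epsilon\}$. Then $P(\hat\tau\le\tau_+)\to1$.*

The value $\vartheta=1$ is the phase transition for a single window (Baik, Ben Arous and Péché, 2005; Benaych-Georges and Nadakuditi, 2012). To first order, the scheme therefore loses nothing from the length of the horizon, the unknown break date or the estimation of (2.1). A pervasive break makes $\vartheta_{k_1+1,\tau}$ grow to order $p_1p_2$.

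Part (i) also shows that the level is protected against arbitrary changes in $C$ or in the law of $F_t$ during monitoring. Such changes leave $\vartheta_{k_1+1,\tau}=0$.

## 4 Extension and discussion

### 4.1 Detection delay

Consider the alternative
$$S_t=RF_tC'+\Lambda G_tC'\,1\{t>m+t^*\},\qquad 0\le t^*<T.\tag{4.1}$$
Here $\Lambda$ is deterministic with a fixed number of columns. The process $(F_t,G_t)$ is stationary, ergodic and square integrable, with a law that does not depend on $m$. This covers new factors. It also covers a switch from $R$ to $\tilde R$, on taking $\Lambda=\tilde R-R$ and $G_t=F_t$.

Let $\Pi^\perp$ project onto the orthogonal complement of the columns of $U^{-1/2}R$. Put
$$\Lambda_\perp=\Pi^\perp U^{-1/2}\Lambda,\qquad J_C=C'C(C'VC)^{-1}C'C,\qquad G_t^*=G_t-\sum_i\psi_iG_{t-i},$$
$$\varrho=\lambda_1\big(\Lambda_\perp E[G_t^*J_CG_t^{*\prime}]\Lambda_\perp'\big),\qquad D_m=\sqrt{k_2mp_1}\,/\varrho .$$

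**Theorem 3.** *Let Assumptions B1–B3, C1–C2 and (4.1) hold.*

*(i) Suppose that $p_2\|\Lambda\|^2=O(\varrho)$, $\varrho\to\infty$, $\varrho=o(m)$ and $t^*+2D_m\le T$. Then, conditionally on $\hat\tau>t^*$, the ratio $(\hat\tau-t^*)/D_m$ tends to one in probability.*

*(ii) Suppose that $\|\Lambda\|^2=O(p_1)$ and that $p_2\|\Lambda_\perp G_t\|^2/m\to\infty$ in probability. Then $P(\hat\tau\le t^*+1)\to1$.*

In part (i), the total squared change $\|\Lambda\|^2$ may tend to zero almost as fast as $1/p_2$. In HKTY it has order $p_1$.

### 4.2 Scope of the results

HKTY require only eight moments and summable covariances of $E_t$, and they do not tie $m$ to $p_1$. Our theorems do not cover that whole class. Some further restriction is needed for power against the weakest breaks considered here. Their conditions do not impose stationarity, so a new Gaussian factor with flat loadings and bounded total variance can be counted as part of $E_t$.

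We treat only the worst-case family of schemes, and not the partial sum family. Theorems 2 and 3 are sharp for this scheme. We do not claim that the scheme is minimax among all stopping rules.

We report no simulations, but the constants can be checked roughly against published ones. For Gaussian white noise with $n=m=200$ and $p=10$, Xie et al. (2020, Table I of the arXiv version) simulate the thresholds $u/n=1.63$ and $1.72$ for mean run lengths 5,000 and 50,000. The cluster rate in (B.2) below gives $1.66$ and $1.75$.

## 5 Conclusions

Under separable error dependence, the first non-spiked eigenvalue of a matrix factor model can be monitored directly, with a closed-form critical value. This removes the randomisation and brings the detectable break strength down to the spectral phase transition. Non-separable errors and partial sums of the eigenvalue remain open.

## References

Arratia, R., Goldstein, L. and Gordon, L. (1989). Two moments suffice for Poisson approximations. *Ann. Probab.* 17.

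Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

Bao, Z., Cheong, K. M., Li, Y. and Qiu, J. (2026). A spectral approach for online covariance change point detection. arXiv:2601.22602.

Bao, Z., Cipolloni, G., Erdős, L., Henheik, J. and Kolupaiev, O. (2025). Decorrelation transition in the Wigner minor process. Preprint.

Barigozzi, M. and Trapani, L. (2020). Sequential testing for structural stability in approximate factor models. *Stochastic Process. Appl.* 130.

Benaych-Georges, F. and Nadakuditi, R. R. (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111.

Bourgade, P., Mody, K. and Pain, M. (2022). Optimal local law and central limit theorem for β-ensembles. *Comm. Math. Phys.* 390.

Cai, T. T., Han, X. and Pan, G. (2020). Limiting laws for divergent spiked eigenvalues and largest nonspiked eigenvalue of sample covariance matrices. *Ann. Statist.* 48.

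Cen, Z. and Cho, H. (2026). Multiple change point detection in the mean and covariance of high-dimensional matrix time series. arXiv:2610.07392.

Chatterjee, S. (2014). *Superconcentration and Related Topics.* Springer.

Dörnemann, N., Kokoszka, P., Kutta, T. and Lee, S. (2025). Monitoring for a phase transition in a time series of Wigner matrices. arXiv:2507.04983.

Dörnemann, N. and Paul, D. (2024). Detecting spectral breaks in spiked covariance models. arXiv:2404.19176.

Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

He, Y., Kong, X., Trapani, L. and Yu, L. (2024). Online change-point detection for matrix-valued time series with latent two-way factor structure. *Ann. Statist.* 52, 1646–1670. arXiv:2112.13479.

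Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.

Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.* 10.

Knowles, A. and Yin, J. (2013). The isotropic semicircle law and deformation of Wigner matrices. *Comm. Pure Appl. Math.* 66.

Paquette, E. and Zeitouni, O. (2017). Extremal eigenvalue correlations in the GUE minor process and a law of fractional logarithm. *Ann. Probab.* 45.

Pickands, J. (1969). Upcrossing probabilities for stationary Gaussian processes. *Trans. Amer. Math. Soc.* 145.

Pillai, N. S. and Yin, J. (2014). Universality of covariance matrices. *Ann. Appl. Probab.* 24.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208.

Xie, L., Xie, Y. and Moustakides, G. V. (2020). Sequential subspace change point detection. *Sequential Anal.* 39. arXiv:1811.03936.

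Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229.

Zaitsev, A. Yu. (1987). On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions. *Probab. Theory Related Fields* 74.

Zhang, Y., Cen, Z. and Cho, H. (2026). Detection and mode-identification of multiple change points in tensor factor models. arXiv:2604.11300.

## A Further assumptions

**Assumption B1.** The process $\{F_t\}$ is stationary, ergodic and square integrable, with a law that does not depend on $m$. With $F_t^*=F_t-\sum_i\psi_iF_{t-i}$, the matrices $E[F_t'F_t]$ and $E[F_t^*F_t^{*\prime}]$ are positive definite.

**Assumption B2.** $R'R/p_1\to I$ and $C'C/p_2\to I$. The entries of $V^{1/2}C$ are bounded.

**Assumption B3.** The $\psi_i$ are fixed, $1-\sum_i\psi_iz^i\ne0$ for $|z|\le1$, and $E_t$ is the stationary solution of (2.1). The eigenvalues of $U$ and $V$ lie in $[c,1/c]$. The entries of the $\Xi_t$ are i.i.d. across rows, columns and time, from a fixed law with mean zero, variance one and finite moments of all orders.

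## B Technical lemmas and proofs

An event holds *with high probability* if it fails with probability $O(n^{-D})$ for every $D$. We write $\xi\prec x$ or $\xi=O_\prec(x)$ if $|\xi|\le n^\epsilon x$ with high probability for every $\epsilon>0$. Besides textbook facts, we use four results.

**(R1)** (Pillai and Yin, 2014, Theorem 3.3.) Let $\alpha_1\ge\dots\ge\alpha_N$ be the nonzero eigenvalues of a $p\times p$ white Wishart matrix with $n_1$ degrees of freedom, where $p/n_1$ has a limit in $(0,\infty)\setminus\{1\}$. Then $|\alpha_i-\bar\alpha_i|\prec p^{1/3}\min(i,N+1-i)^{-1/3}$, where the $\bar\alpha_i$ are the corresponding Marchenko–Pastur quantiles.

**(R2)** (Fan et al., 2026, Corollary 2.7; compare Pillai and Yin, 2014, Theorem 3.6.) Let $W$ be $p\times n$ with $p\asymp n$. Suppose its rows $w$ are independent, centred and isotropic, have polynomially bounded moments, and satisfy $w'Bw-\operatorname{tr}B\prec\|B\|_F$ uniformly in deterministic $B$. Then $\|W\|\le\sqrt\mu+O_\prec(n^{-1/6})$.

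**(R3)** (Zaitsev, 1987, with Strassen's theorem.) Let $S$ be a sum of independent centred vectors in $\mathbb R^k$, each of norm at most $\rho$. For each $x>0$ there is a coupling with a centred Gaussian vector $z$ of the same covariance such that $P(|S-z|>x)\le c_ke^{-x/(c_k\rho)}$, where $c_k$ depends only on $k$.

**(R4)** (Karlin and Rinott, 1980.) If a density satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$, then increasing functions are nonnegatively correlated under it.

Fix $v$ and write $u=u(v)=\mu+\sigma s$. Put
$$a=\sqrt{n/\mu},\quad b=1-a=\sqrt{p/\mu},\quad g=\sigma s,\quad\kappa=\sqrt s/\sigma,\quad\ell=\kappa g=s^{3/2},\quad h=2\kappa^2/a^2,\quad d=\lceil n^{0.99}\rceil .$$
Then $\sigma\asymp n^{1/3}$, $\sigma^3=\mu/(ab)$ and $\ell\asymp\ln n$.

Let $\lambda_{i,j}=\lambda_i(Z_jZ_j')$ and $y_{i,j}=(\lambda_{i,j}-\mu)/g$. We drop $j$ when it is fixed. Put $\bar F(x)=P(\lambda_1>x)$ and $\zeta=\kappa(\lambda_{1,0}-u)$. Finally, let
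$$\mathfrak c(z)=\frac{z+p-n}{2z},\qquad\varkappa(z)=\Big(\mathfrak c(z)^2-\frac pz\Big)^{1/2}=\frac{\{(z-\mu)(z-(\sqrt n-\sqrt p)^2)\}^{1/2}}{2z}.$$
Near the edge, $\varkappa(\mu+\sigma t)=\sigma^{-1}\sqrt t\,(1+O(|t|n^{-2/3}))$.

### B.1 A single window

The first lemma confirms the familiar Tracy–Widom tail in a moderate range. We include a proof for completeness.

**Lemma B.1.** *We have $P(\lambda_1>x,\lambda_{r+1}>x')\le\bar F(x)P(\lambda_r>x')$, and hence $P(\lambda_r>x)\le\bar F(x)^r$. If $t\to\infty$ and $t\le n^{1/20}$, then*
$$\bar F(\mu+\sigma t)\sim\frac{e^{-2t^{3/2}/3}}{4\sqrt\pi\,t^{3/4}}.\tag{B.1}$$

*Proof.* By symmetry assume $n\ge p$. Let $W^-$ be a white Wishart matrix of dimension $p-1$ with $n-1$ degrees of freedom. Given $\lambda_1=x$, the other eigenvalues have the law of the ordered spectrum of $W^-$, reweighted by the decreasing function $\prod_i(x-\lambda_i)_+$. The density of that ordered spectrum satisfies the condition in (R4), because each factor $(\lambda_i-\lambda_l)_+$ does. Hence
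$$P(\lambda_{r+1}>x'\mid\lambda_1)\le P(\lambda_r(W^-)>x')\le P(\lambda_r>x'),$$
where the last step is interlacing.

Let $f_i$ be the density of $\lambda_i$. The joint eigenvalue density gives
$$f(x):=\sum_i(-1)^{i-1}f_i(x)=K_0\,x^{(n-p-1)/2}e^{-x/2}\,E\det(x-W^-),\qquad K_0=\frac{\sqrt\pi\,2^{(1-n-p)/2}}{\Gamma(n/2)\Gamma(p/2)}.$$
The integral $\int_x^\infty f$ is the probability that an odd number of eigenvalues exceed $x$. It therefore lies between $\bar F(x)-\bar F(x)^2$ and $\bar F(x)$. Since $\bar F(\mu+\sigma t)\to0$ (Johnstone, 2001), it suffices to evaluate this integral.

By the Cauchy–Binet formula,
$$E\det(x-W^-)=\sum_i(-1)^ii!\binom{p-1}i\binom{n-1}ix^{p-1-i}=\frac{\Gamma(p)}{2\pi\mathrm i}\oint\frac{e^{\Phi(w)}}{1-w}\,dw,$$
where $\Phi(w)=n\ln(1-w)+xw-p\ln w$. For $x>\mu$ there is a saddle point at $w_0=\mathfrak c(x)-\varkappa(x)\in(0,b)$, and
$$\mathcal V:=w_0^2\Phi''(w_0)=2x\varkappa(x)w_0/(1-w_0).$$

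On the circle $w=w_0e^{\mathrm i\theta}$, the function $\operatorname{Re}\Phi$ is concave in $\cos\theta$, with slope $\mathcal V$ at $\cos\theta=1$. Thus $\operatorname{Re}\Phi(w)\le\Phi(w_0)-\mathcal V(1-\cos\theta)$. Let $x=\mu+\sigma t$ with $t\to\infty$ and $t\le n^{1/10}$. Then $\mathcal V\asymp n^{2/3}\sqrt t$, and the third derivative in $\theta$ is $O(n)=o(\mathcal V^{3/2})$. Dominated convergence gives
$$E\det(x-W^-)\sim\Gamma(p)\,\frac ba\,\frac{e^{\Phi(w_0)}}{\sqrt{2\pi\mathcal V}}.$$

The function $\mathcal I(x)=\frac{n-p}2\ln x-\frac x2+\Phi(w_0)$ has derivative $-\varkappa(x)$. At the edge, $e^{\mathcal I(\mu)}=(n/e)^{n/2}(p/e)^{-p/2}$, so Stirling's formula gives $K_0\Gamma(p)e^{\mathcal I(\mu)}\sim\sqrt n/2$. Therefore
$$f(x)\sim\frac12\Big(\frac{ab}{4\pi\mu\varkappa(x)}\Big)^{1/2}e^{-\int_\mu^x\varkappa}\sim\frac{e^{-2t^{3/2}/3}}{4\sqrt\pi\,\sigma t^{1/4}}.$$
For every $x>\mu$, the same circle gives $|f(x)|\lesssim\exp(-\int_\mu^x\varkappa)$. Since $\varkappa$ is increasing, the range $t>n^{1/10}$ is negligible. Integration proves (B.1). ∎

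In particular, $P(\zeta>y)\sim e^{-y}\bar F(u)$ for fixed $y$, and $P(\zeta>-y)\lesssim e^y\bar F(u)$ for $0\le y\le\ell/2$. By the choice of $s_T$,
$$kTh\bar F(u)\sim\frac{T\mu}{2\sqrt\pi\,m\sigma^2}\,s^{1/4}e^{-2s^{3/2}/3}\to e^{-v}.\tag{B.2}$$

Fix $\epsilon\in(0,1/2)$. Call $\lambda_i$ an *outlier* if $y_i>\epsilon$, and call the other eigenvalues the *bulk*. Let $I=\{\mu+yg:2\epsilon\le y\le1/\epsilon\}$.

**Lemma B.2.** *There is $r=r(\epsilon)$ such that the following holds with probability $1-O(T^{-3})$. There are at most $r$ outliers, and for all $x=\mu+yg\in I$ the spectrum of $ZZ'$ satisfies*
$$\sum_{\rm bulk}\frac1{x-\lambda_l}=b-\kappa\sqrt y+O(\kappa\ell^{-1/10}),\qquad\sum_{\rm bulk}\frac1{(x-\lambda_l)^2}\lesssim\frac{\kappa^2}\ell .$$
*The same holds for $Z'Z$ with $a$ in place of $b$.*

*Proof.* The bound on the number of outliers follows from Lemma B.1 and $\ell\asymp\ln T$. The two spectra differ only by zeros, and $(n-p)/x=a-b+O(g/n)$. We may therefore assume $n\ge p$ and treat $ZZ'$. We use moments of the loop equation, as in Bourgade, Mody and Pain (2022).

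Put $\eta=g\ell^{-1/10}$ and $z=x+\mathrm i\eta$. Define
$$\mathfrak m=\sum_l(z-\lambda_l)^{-1},\qquad \mathfrak d=\mathfrak m-\mathfrak c(z),\qquad\mathcal P=\mathfrak d^2-\varkappa(z)^2.$$
Integrate by parts in the eigenvalue density along the vector field $\lambda_l/(z-\lambda_l)$. For bounded smooth $\phi$ this gives
$$E[\mathcal P\phi]=-E\Big[\Big(\sum_l\frac1{(z-\lambda_l)^2}-\frac{\mathfrak m}z\Big)\phi\Big]-\frac2zE\sum_l\frac{\lambda_l\,\partial_l\phi}{z-\lambda_l}.$$

Take $\phi=\mathcal P^{q-1}\bar{\mathcal P}^q$ with $q=\lceil\ell^{6/5}\rceil$. Put $\mathcal X=|\mathcal P|/\kappa^2$ and $\rho=1/(\kappa\eta)=\ell^{-9/10}$. We have
$$|\partial_l\mathcal P|=\frac{2|\mathfrak d|}{|z-\lambda_l|^{2}},\qquad \sum_l\frac1{|z-\lambda_l|^{2}}=\frac{|\operatorname{Im}\mathfrak m|}\eta,\qquad |\mathfrak d|+|\operatorname{Im}\mathfrak m|\lesssim\kappa(1+\mathcal X)^{1/2}.$$
It follows that
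$$E\mathcal X^{2q}\lesssim\rho\,E[(1+\mathcal X)\mathcal X^{2q-1}]+q\rho^2E[(1+\mathcal X)\mathcal X^{2q-2}].$$
By Hölder's inequality, $\|\mathcal X\|_{L^{2q}}\lesssim\sqrt q\rho\lesssim\ell^{-3/10}$. By Markov's inequality, $\mathfrak d=\pm\varkappa(z)+O(\kappa\ell^{-3/10})$ except with probability $e^{-2q}$.

Now $\operatorname{Im}\varkappa(z)\asymp\kappa\ell^{-1/10}$ is positive, whereas $\operatorname{Im}\mathfrak d\le-\operatorname{Im}\mathfrak c(z)=O(\eta/n)$. So the sign is minus. Consequently
$$\mathfrak m=b-\kappa\sqrt y+O(\kappa\ell^{-1/10}),\qquad\sum_l|z-\lambda_l|^{-2}\lesssim\kappa/g=\kappa^2/\ell .$$

Apply this on a grid of mesh $\eta$ in $I$. Removing the outliers changes $\mathfrak m$ by at most $r/\eta$. For a real $x'\in I$ within $\eta$ of a grid point, $|x'-\lambda_l|\asymp|z-\lambda_l|$ on the bulk. Replacing $z$ by $x'$ therefore costs $O(\eta\kappa/g)$. ∎

### B.2 Overlapping windows

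The next lemma says that an exceedance is asymptotically independent of all but the newest $d=o(n)$ columns of its window. This is what allows horizons of order $m$. The mechanism is related to chaos of the top eigenvector (Chatterjee, 2014), and the Gaussian comparison follows Gordon (1985). Let $\mathcal H=\sigma(z_i:i\le n-d)$.

**Lemma B.3.** *For fixed $y$, uniformly over $H\in\mathcal H$,*
$$P(H\cap\{\zeta>y\})=\{P(H)e^{-y}+o(1)\}\bar F(u).$$

*Proof.* Write $Z_0Z_0'=A+\Gamma\Gamma'$, where $A$ uses the first $n_1=n-d$ columns and $\Gamma$ is $p\times d$. By rotational invariance of $\Gamma$ we may take $A$ diagonal with decreasing entries. Call $A$ *rigid* if the bounds in (R1) hold with the factor $n^{0.01}$. This happens with high probability.

Let $P_0$ be the coordinate projection onto the $\lceil\sqrt n\rceil$ largest and the $\lceil\sqrt n\rceil$ smallest nonzero eigenvalues of $A$. We first show that, on an exceedance, the top eigenvector of $A+\Gamma\Gamma'$ has little mass on these coordinates.

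Put $x_0=p/b+n_1/a$, so that $x_0+d/a=\mu$. Define $\theta$ by
$$3\theta=x_0-(\sqrt{n_1}+\sqrt p)^2=\sqrt{np}\,(1-\sqrt{n_1/n})^2\asymp n^{0.98}.$$
The Marchenko–Pastur value of $\operatorname{tr}(x_0-A)^{-1}$ is the smaller root $t$ of $x_0=p/t+n_1/(1-t)$, which is $b$. For rigid $A$ the error is $O(n^{1.01}/\theta^2)$. Let $\tilde A=A+\theta P_0$, and let $\gamma_0,\gamma_1,\gamma_2$ be independent standard Gaussians of dimensions $1,p,d$. Since $x_0-\tilde A\succeq\theta I$,
$$t:=\gamma_1'(x_0-\tilde A)^{-1}\gamma_1=b+O_\prec(\sqrt n/\theta)=b+O_\prec(n^{-0.48}).$$

The quantity $\lambda_1(\tilde A+\Gamma\Gamma')^{1/2}$ is the maximum of $e'\tilde A^{1/2}f_1+e'\Gamma f_2$ over unit vectors $e$ and $(f_1,f_2)$. The Gaussian processes $e'\Gamma f_2+\gamma_0|f_2|$ and $|f_2|e'\gamma_1+f_2'\gamma_2$ have equal variances. The covariance of the first exceeds that of the second by
$$(1-e'\bar e)(|f_2||\bar f_2|-f_2'\bar f_2)\ge0 .$$
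Apply Slepian's inequality and restrict to $\gamma_0\ge0$. The upper tail of $\lambda_1(\tilde A+\Gamma\Gamma')$ is then at most twice that of
$$\max_e\big\{e'\tilde Ae+(|e'\gamma_1|+|\gamma_2|)^2\big\}\le\lambda_1\Big(\tilde A+\frac{\gamma_1\gamma_1'}t\Big)+\frac{|\gamma_2|^2}{1-t}=x_0+\frac{|\gamma_2|^2}{1-t}=\mu+O_\prec(n^{0.51}).$$

Let $w$ be the top eigenvector of $A+\Gamma\Gamma'$. If its eigenvalue is at least $\mu$, we conclude that $|P_0w|^2\prec n^{0.51}/\theta\lesssim n^{-0.47}$. For any other rigid $A^\dagger$ we then have, with high probability,
$$|w'(A^\dagger-A)w|\lesssim n^{0.01}\big(n^{1/3}|P_0w|^2+n^{1/6}\big)=o(n^{1/5}).$$
Using $w$ as a test vector, we obtain for all $x\ge\mu$ and all $D$
$$P\{\lambda_1(A+\Gamma\Gamma')>x\}\le P\{\lambda_1(A^\dagger+\Gamma\Gamma')>x-n^{1/5}\}+O(n^{-D}).$$

The roles of $A$ and $A^\dagger$ can be exchanged. Averaging over $A^\dagger$ shows that, for rigid $A$, the left side lies between $\bar F(x+n^{1/5})$ and $\bar F(x-n^{1/5})$, up to $O(n^{-D})$. Take $x=u+y/\kappa$ and use Lemma B.1 together with $\kappa n^{1/5}\to0$. ∎

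For $0\le j\le2d$, let $\mathcal F_j$ be generated by the $z_i$ with $i\le j$ or $3d<i\le n+j$, and by the sum $\sum_{j<i\le3d}z_iz_i'$. This is a filtration, and $Z_jZ_j'$ is $\mathcal F_j$-measurable.

Let $P_j$ project $\mathbb R^n$ onto its first $3d-j$ coordinates. Call $j$ *good* if the conclusions of Lemma B.2 hold for $Z_j$ and if $Z_j'Z_j$ has an orthonormal eigenbasis $(v_l)$ with
$$\Big|\frac n{3d-j}v_i'P_jv_l-1\{i=l\}\Big|\le n^{-2/5}\quad\text{for all }i,l.\tag{B.3}$$
Goodness is unchanged by rotating the first $3d-j$ columns of $Z_j$ among themselves, so it is $\mathcal F_j$-measurable. The eigenbasis can be taken Haar distributed, and the left side of (B.3) is then $\prec d^{-1/2}$. Hence all $j\le2d$ are good except with probability $O(T^{-2})=o(\bar F(u))$.

**Lemma B.4.** *Let $\chi$ be a fixed smooth nondecreasing function with $\chi(0)=0$ and with $\chi'$ supported in $(2\epsilon,1/\epsilon)$. Put $\Psi_j=\ell\sum_i\chi(y_{i,j})$, $\nabla=\Psi_{j+1}-\Psi_j$ and $E_j=E[\,\cdot\mid\mathcal F_j]$. Uniformly at good times $j<2d$, with sums over the outliers,*
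$$E_j\nabla=-h\sum_i\chi'(y_i)\sqrt{y_i}+o(h),\qquad E_j\nabla^2=2h\sum_i\chi'(y_i)^2+o(h),\qquad E_j\nabla^4=O(h^2),$$
$$E_je^\nabla=1+h\sum_i\chi'(y_i)\{\chi'(y_i)-\sqrt{y_i}\}+o(h).$$

*Proof.* We first delete $z_{j+1}$ and then add $z_{j+n+1}$. Lower signs refer to deletion and upper signs to addition.

*The two half-steps.* Given $\mathcal F_j$, we have $Z_j=Z^\circ\operatorname{diag}(O,I)$ in law, with $Z^\circ$ fixed and $O$ Haar of size $3d-j$. Deletion compresses $Z^{\circ\prime}Z^\circ$ to the complement of a uniform direction in the range of $P_j$. Represent that direction, in the eigenbasis, by a centred Gaussian vector $\xi$ whose covariance is the matrix in (B.3). The number of eigenvalues above $x$ falls by one exactly when $\sum_l\xi_l^2/(x-\lambda_l)<0$.

By interlacing, deletion changes the two bulk sums of Lemma B.2 by $O(1/g)$ and $O(1/g^2)$. So the conclusions of that lemma also hold for the intermediate matrix. For the addition, let $\xi$ be the new column in the eigenbasis of the intermediate $p\times p$ matrix. It is standard Gaussian and independent of the past. The number of eigenvalues above $x$ rises by one exactly when $\sum_l\xi_l^2/(x-\lambda_l)>1$.

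In each case split the sum into its outlier part $\mathcal R(x)$ and its bulk part $\mathcal B(x)$. Put $\beta=\mathcal B$ for deletion and $\beta=1-\mathcal B$ for addition. With $\phi(x)=\ell\chi((x-\mu)/g)$, the two changes in $\Psi$ are
$$\nabla_\pm=\pm\int_I\phi'(x)\,1\{\pm\mathcal R(x)>\beta(x)\}\,dx .$$
In particular $|\nabla_\pm|\lesssim\ell$ always.

*The bulk part.* By Lemma B.2 and (B.3), $\beta(\mu+yg)$ has conditional mean $a\pm\kappa\sqrt y+o(\kappa)$. Its conditional variance is $O(\kappa^2/\ell+n^{-4/5})=O(\kappa^2/\ell)$. Being a Gaussian quadratic form, it has exponential tails on the scale $\kappa/\sqrt\ell$. It is also monotone on $I$, so a grid of $\ell^{1/4}$ points shows that
$$\omega:=\sup_I|\beta-a\mp\kappa\sqrt y|=o(\kappa)\quad\text{in every }L^q .$$

Let $w=\sum_{\rm outliers}\xi_i^2$. The event $\{\omega>a/4\}\cup\{w>n^{1/10}\}$ has probability $O(\exp(-c_0n^{1/10}))$. Since $|\nabla|\lesssim\ln n$, it contributes negligibly to all four expectations. We work outside it.

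*The outlier part.* Suppose first that $\beta>0$ is constant. Let $\Lambda_o$ be the diagonal matrix of outliers and $\xi_o$ the matching part of $\xi$. The counting rule for a rank one perturbation, followed by Taylor's formula for trace functions, gives
$$\pm\int\phi'\,1\{\pm\mathcal R>\beta\}=\operatorname{tr}\phi\Big(\Lambda_o\pm\frac{\xi_o\xi_o'}\beta\Big)-\operatorname{tr}\phi(\Lambda_o)=\pm\sum_i\frac{\phi'(\lambda_i)\xi_i^2}\beta+O\Big(\frac{\|\phi''\|_\infty w^2}{\beta^2}\Big).\tag{B.4}$$

For variable $\beta$, split $\chi'$ by a partition of unity into $O(\ell^{1/3})$ nonnegative pieces. Each has support of length $O(\ell^{-1/3})$, and the corresponding piece of $\phi$ has second derivative $O(\kappa^2\ell^{-2/3})$. On each piece, bound $\beta$ above and below by constants and apply (B.4). Summing gives
$$\nabla_\pm=\pm\sum_i\frac{\kappa\chi'(y_i)\xi_i^2}{a\pm\kappa\sqrt{y_i}}+O\big(\kappa\omega w+\kappa^2\ell^{-1/3}(w+w^2)\big).$$

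In $\nabla_+$, the $y_i$ are those of the intermediate matrix. By (B.4) with $\phi$ linear, the total displacement within $I$ caused by deletion is at most $2w/a$. Replacing these $y_i$ by the original ones therefore costs $O(\kappa/g)=o(\kappa^2)$ in $L^q$. Hence, in every $L^q$,
$$\nabla=\frac\kappa a\sum_i\chi'(y_i)(\xi_{+,i}^2-\xi_{-,i}^2)-\frac{\kappa^2}{a^2}\sum_i\chi'(y_i)\sqrt{y_i}\,(\xi_{+,i}^2+\xi_{-,i}^2)+o(\kappa^2).$$

There are at most $2r$ Gaussian variables here, and their covariance is $I+O(n^{-2/5})=I+o(\kappa)$. This proves the first three claims. Outside the discarded event, $|\nabla|\lesssim\kappa n^{1/10}\to0$, so expanding the exponential proves the fourth. ∎

### B.3 Proof of Lemma 2

An *exceedance* is a multiple $j$ of $k$ with $\lambda_{1,j}>u$. Let $J\sim1/h$ be a multiple of $k$, and abbreviate $\bar F(u)$ to $\bar F$. Let $\mathcal A$ be the event of an exceedance in $[0,J)$. Let $\mathcal A^*$ be the event that $\mathcal A$ occurs and there is no exceedance in $[J,2d]$.

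Steps 1 and 2 adapt the local analysis of Pickands (1969). In Steps 1–3 all processes are stopped at the first time that is not good, which costs $o(\bar F)$.

**Step 1: short blocks.** Fix $L\ge2$ and $\theta>0$. Lemma B.4, applied to $\theta\chi$, and the maximal inequality for supermartingales give
$$P\Big(\max_{j\le L/h}(\Psi_j-\Psi_0)\ge y\,\Big|\,\mathcal F_0\Big)\lesssim e^{-\theta y}.\tag{B.5}$$

By Lemma B.1, $P(y_{2,0}>0.7)\le\bar F(\mu+0.7g)^2=o(\bar F)$, because $2(0.7)^{3/2}>1$. Let $\chi$ rise from $0$ at $0.7$ to $1$ at $0.8$. If $y_{2,0}\le0.7$ and $y_{2,j}\ge0.8$, then $\Psi_j-\Psi_0\ge\ell$. Since $\bar F=e^{-(2/3+o(1))\ell}$, (B.5) shows that $y_{2,j}<0.8$ for all $j\le L/h$, except with probability $o(\bar F)$.

Now take $\chi$ vanishing below $0.8$, with $\chi'=1$ on $[0.9,2]$. Outside the event just discarded, $\Psi_j=\ell\chi(y_{1,j})$. Moreover $\Psi_j-\ell\chi(1)=\kappa(\lambda_{1,j}-u)$ whenever $y_{1,j}\in[0.9,2]$.

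For $0\le y\le\ell/10$, (B.5) with $\theta=2$ gives
$$P(\mathcal A,\ -y-1<\zeta\le-y)\lesssim e^y\bar F\,e^{-2y}.$$
With $\theta=10$ it gives $P(\mathcal A,\ \zeta\le-\ell/10)=o(\bar F)$. Summing, for fixed $\Upsilon\ge1$,
$$P(\mathcal A,\ |\zeta|>\Upsilon)\le\{c_0e^{-\Upsilon}+o(1)\}\bar F.\tag{B.6}$$

In particular $P(\mathcal A)\lesssim\bar F$. Together with (B.2), this proves the second assertion of Lemma 2. Together with Lemma B.3, (B.6) also gives
$$P(\mathcal A\cap H)=o(\bar F)\quad\text{if }H\in\mathcal H\text{ and }P(H)\to0.\tag{B.7}$$

**Step 2: the local limit.** Suppose $|\zeta|\le\Upsilon$. Stop $\Psi_j$ also when $y_{2,j}\ge0.8$ or $|\Psi_j-\Psi_0|>\sqrt\ell$. After stopping, continue it with independent $N(-h,2h)$ increments.

Before stopping, $y_{1,j}=1+o(1)$. By Lemma B.4 the increments have conditional mean $-h+o(h)$, variance $2h+o(h)$ and fourth moment $O(h^2)$. The martingale functional central limit theorem applies conditionally on $\mathcal F_0$, uniformly in the starting state. It gives
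$$\Psi_{\lfloor t/h\rfloor}-\Psi_0\Rightarrow\mathcal W_t:=\sqrt2B_t-t\quad\text{on }[0,L],$$
where $B$ is a standard Brownian motion. By tightness and Step 1, stopping has probability $o(\bar F)$ on $\{|\zeta|\le\Upsilon\}$. Since the limit is continuous, sampling only at multiples of $k$ has no effect.

**Step 3: no return.** By Lemma B.1 there is a constant $\bar y>1$ such that $y_{1,j}\le\bar y$ for all $j\le2d$, except with probability $o(\bar F)$. Include this in the definition of a good time.

Fix a small $y_0>0$. Take $\epsilon<\min\{y_0/2,1/(\bar y+1)\}$ and $r=r(\epsilon)$. Choose $\chi$ vanishing below $y_0$, with $\chi'(y)\le(1-y_0)\sqrt y$ for $y>0$ and with equality on $[y_0+y_0/r,\bar y]$.

Every term of the sum in the last formula of Lemma B.4 is then nonpositive. If $y_{1,j}\ge y_0+y_0/r$, the first term is at most $-c_0$. Otherwise $\Psi_j\le y_0\ell$. Hence, at good times,
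$$E_je^{\Psi_{j+1}}\le(1-c_0h)e^{\Psi_j}+he^{y_0\ell}.$$
We set $e^{\Psi_j}$ to zero after the first time that is not good, so that this holds for all $j<2d$.

By Lemma B.1, $P(|\zeta|\le\Upsilon,\ y_{2,0}>y_0)=o(\bar F)$. On the rest of $\{|\zeta|\le\Upsilon\}$ we have $\Psi_0\le\ell\chi(1)+\Upsilon$. An exceedance at $j$ forces $\Psi_j\ge\ell\chi(1)$. Iterate the inequality up to time $L/h$, and then apply the maximal inequality to the supermartingale $e^{\Psi_j}+(2d-j)he^{y_0\ell}$. The conditional probability of an exceedance in $[L/h,2d]$ is at most
$$e^{\Upsilon-c_0L}+O\big(dh\,e^{-(\chi(1)-y_0)\ell}\big).$$

By (B.2), $The^{-2\ell/3}=n^{o(1)}$. Also $d/T\lesssim n^{-0.01}$, and $\chi(1)-y_0\to2/3$ as $y_0\to0$. So the second term tends to zero when $y_0$ is small.

**Step 4: the cluster rate.** Let $\varphi(y)$ be the probability that $y+\mathcal W$ has its last zero in $(0,1)$. Combine Steps 1–3 with Lemma B.3, and let $L$ and then $\Upsilon$ tend to infinity. Uniformly over $H\in\mathcal H\cap\mathcal F_0$,
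$$P(\mathcal A^*\cap H)=\Big\{P(H)\int e^{-y}\varphi(y)\,dy+o(1)\Big\}\bar F .$$

Let $\mathfrak p_t$ be the transition density of $\mathcal W$. The probability of ever hitting zero from $y$ is $\min(1,e^y)=\int_0^\infty\mathfrak p_t(y,0)\,dt$. The Markov property at time one then gives $\varphi(y)=\int_0^1\mathfrak p_t(y,0)\,dt$. Since $\int e^{-y}\mathfrak p_t(y,0)\,dy=Ee^{\mathcal W_t}=1$, we obtain
$$P(\mathcal A^*\cap H)=\{P(H)+o(1)\}\bar F.\tag{B.8}$$

**Step 5: Poisson approximation.** We use a one-sided form of the neighbourhood argument of Arratia, Goldstein and Gordon (1989). Let $I_l$ be the indicator of $\mathcal A^*$ shifted by $lJ$. Put $\pi_0=EI_0\sim\bar F$ and $N=\lceil kT/J\rceil$. By (B.2), $N\pi_0\to e^{-v}$.

The events $\{I_0=\dots=I_{N-1}=0\}$ and $\{\text{no exceedance in }[k,kT]\}$ can differ only if there is an exceedance within $O(d)$ of an endpoint. This has probability $o(1)$. By telescoping and stationarity,
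$$\Big|E\prod_{l=0}^{N-1}(1-I_l)-(1-\pi_0)^N\Big|\le\sum_{i<N}\Big|E\Big[(I_0-\pi_0)\prod_{-i\le l<0}(1-I_l)\Big]\Big|.$$
It remains to show that each summand is $o(\bar F)$, uniformly in $i$.

Call $l<0$ *close* if $[lJ,lJ+2d]$ meets $(-d,\infty)$ or $(-n,-n+3d)$. If $l$ is not close, every window entering $I_l$ uses only columns of index at most $n-d$, and contains all or none of $z_1,\dots,z_{3d}$. The product over such $l$ is therefore the indicator of an event in $\mathcal H\cap\mathcal F_0$. By (B.8) it contributes $o(\bar F)$.

There are $O(dh)$ close indices. Dropping them changes the summand by at most
$$O(dh\pi_0^2)+P(I_0=1,\ I_l=1\text{ for some close }l).$$
The first term is $o(\bar F)$. If $I_0=I_l=1$ with $l<0$, then $lJ+2d<J$. So the event in the second term implies both $\mathcal A$ and an exceedance in $[-3d,-d]\cup[-n-2d,-n+4d]$. The latter event lies in $\mathcal H$ and has probability $o(1)$. By (B.7), the second term is also $o(\bar F)$. ∎

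### B.4 Proof of Lemma 1

Write $\tilde O(x)$ for a quantity that is $O_P(n^\epsilon x)$ for every $\epsilon>0$. Put $\rho=1/n+1/p_2\lesssim n^{-2/3-c}$ and $c'=c/5$, so that $\delta=n^{-1/6-c'/2}$.

We use two standard bounds for an $N_1\times N_2$ matrix $\Xi$ of innovations, with dimensions polynomial in $n$ and with $\|B\|\lesssim1$:
$$\|\Xi\|^2\prec N_1+N_2,\qquad\|\Xi B\Xi'-(\operatorname{tr}B)I\|\prec\sqrt{N_1N_2}+N_1 .$$
Both follow from truncation at $n^\epsilon$, the Hanson–Wright inequality and a net argument. The first also holds for independent centred blocks of bounded size and bounded moments. It extends to arrays of the $E_t$ through their moving average representation, whose coefficients decay geometrically.

**Step 1: calibration.**

*The projection.* Stack the matrices of $\mathcal T_1$ vertically, as $\mathbf S+\mathbf E$. The $k$ nonzero eigenvalues of $\mathbf S'\mathbf S$ have order $mp_1p_2$ in probability. Moreover
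$$\|\mathbf S'\mathbf E\|_F=O_P(\sqrt{p_2}\,\|\mathbf S\|_F),\qquad \|\mathbf E\|^2\prec mp_1+p_2 .$$
The Davis–Kahan theorem gives $\|PC\|/\sqrt{p_2}=\tilde O(\rho)$.

*The filter.* The matrices $\mathbf SP$ and $\mathbf EQQ'$, and their lagged versions, have rank at most $k$ and squared norm $\tilde O(mp_1+p_2)$. Hence
$$\sum_t\langle X_{t-i}P,X_{t-l}P\rangle=\sum_t\langle E_{t-i},E_{t-l}\rangle+\tilde O(mp_1+p_2).$$
The last sum, divided by $m\operatorname{tr}U\operatorname{tr}V$, equals the autocovariance of the scalar autoregression up to $O_P((mp_1p_2)^{-1/2})$. Thus $\hat\psi-\psi=\tilde O(\rho)$.

*The row covariance.* Place the $\tilde X_tP$, $t\in\mathcal T_2$, side by side. The result is $\mathbf N+\tilde{\mathbf S}+\mathbf R$, where
$$\mathbf N=[U^{1/2}\Xi_tV^{1/2}P]_t,\qquad\|\tilde{\mathbf S}\|_F^2=\tilde O(mp_1p_2\rho^2),\qquad\|\mathbf R\|=\tilde O(\rho\sqrt{mp_2}).$$
These $\Xi_t$ are independent of $P$ and of the filtered signal $\tilde{\mathbf S}$, so $\|\mathbf N\tilde{\mathbf S}'\|=O_P(\sqrt p\,\|\tilde{\mathbf S}\|_F)$. Consequently
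$$\hat U=p_2^{-1}\operatorname{tr}(VP)\,U+\tilde O(p_2^{-1/2}+n\rho^2+\rho).$$
We can therefore write
$$U^{-1/2}\hat UU^{-1/2}=\gamma(I+\Delta),\qquad\gamma\asymp1,\quad\operatorname{tr}\Delta=0,\quad\|\Delta\|=\tilde O(n^{-1/3-c/2}).$$

*The column covariance.* Define
$$A=\sqrt\gamma\,\hat U^{-1/2}U^{1/2},\qquad K=V^{1/2}Q(Q'VQ)^{-1/2},\qquad\Omega=Q'VQ/\gamma .$$
Then $(A'A)^{-1}=I+\Delta$ and $K'K=I$. The noise in $\hat U^{-1/2}\tilde X_tQ$ is $A\Xi_tK\Omega^{1/2}$ plus a filtering error.

Over $\mathcal T_3$, and uniformly over all monitoring windows, the filtering error has norm $\tilde O(\rho\sqrt n)$. Indeed, moving average terms of lag at most $m/2$ are independent of $Q$, and the others are geometrically small.

On $\mathcal T_3$ the signal has rank at most $k_1$. The residual matrix therefore differs from the noise by a matrix of rank at most $2k_1$ and norm $\tilde O(\sqrt n)$. This changes $\hat\Omega$ by $\tilde O(1/n)$. Since $\operatorname{tr}(A'A)/p=1+O(\|\Delta\|^2)$, a variance calculation gives $\hat\Omega=\Omega+\tilde O(n^{-2/3-c})$.

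By Assumption B2, the rows $K_l$ of $K$ satisfy $\max_l|K_l|=\tilde O(p_2^{-1/2}+\rho)$. We conclude that, with probability tending to one,
$$\|\Delta\|\le n^{-1/3-2c'},\qquad\max_l|K_l|\le n^{-1/3-2c'},\qquad\max_{\tau\le T}\|\mathbf Y_\tau-\mathbf M_\tau-AW_\tau\|\le\delta,\tag{B.9}$$
where $W_\tau=[\Xi_{\tau+1}K,\dots,\Xi_{\tau+m}K]$. From now on we condition on $\{S_t\}$ and on a calibration sample satisfying the first two bounds.

**Step 2: Gaussian coupling.** Each row of $\Xi_tK$ is a sum of $p_2$ independent vectors and has covariance $I_k$. Truncate the innovations at $n^{c'/2}$ and restandardise them. With high probability this changes the row by less than any power of $1/n$. By (R3), the row can then be written as $z+e$, with $z\sim N(0,I_k)$ and $|e|\le n^{-1/3-c'}$ with high probability.

Couple all rows independently, for all $t\ge1$. This defines the $z_i$ and gives $W_\tau=Z_{k\tau}+D_\tau$. If the calibration bounds fail, draw the $z_i$ independently of everything else.

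The direct bound on $\|D_\tau\|$ is much larger than $\delta$, so we amplify the error instead. Both $z$ and $z+e$ have covariance $I$. Hence, for $\theta=\pm n^{c'}$,
$$\operatorname{Cov}(z+\theta e)=I+(\theta^2-\theta)Eee'=I+O(n^{-2/3}),$$
and $z+\theta e$ has bounded moments of every order. After this covariance is divided out, the rows of $Z_{k\tau}+\theta D_\tau$ are independent and isotropic, and each consists of independent blocks of length $k$. The usual moment bound for quadratic forms in independent blocks verifies the condition of (R2). Therefore
$$\|Z_{k\tau}\pm n^{c'}D_\tau\|\le\sqrt\mu+O_\prec(n^{-1/6}).\tag{B.10}$$

**Step 3: counting singular values.** The argument is a version of the finite rank reduction in Benaych-Georges and Nadakuditi (2012) and of eigenvalue sticking in Knowles and Yin (2013). Fix $\tau$, drop it from the notation, and let $x=\sqrt u\pm\delta$. All statements below fail with probability $O(T^{-3})$, so a union bound over $\tau$ applies.

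Let $\mathcal Z,\mathcal D,\mathcal M$ be the symmetric dilations $\left(\begin{smallmatrix}0&B\\B'&0\end{smallmatrix}\right)$ of $B=Z$, $D$ and $A^{-1}\mathbf M$. By functional calculus define
$$\mathcal G=\{\max(x-\mathcal Z,\delta)\}^{-1},\qquad\mathcal K=(\mathcal Z-x+\delta)_+,$$
so that $\mathcal Z-x=\mathcal K-\mathcal G^{-1}$. By Sylvester's law of inertia, the number of singular values of $AW+\mathbf M$ above $x$ equals the number of eigenvalues above $1$ of
$$\mathcal G^{1/2}\{\mathcal M+\mathcal K+\mathcal D-x\operatorname{diag}(\Delta,0)\}\mathcal G^{1/2}.\tag{B.11}$$

Lemma B.2 shows that the diagonal blocks of $\mathcal G$ satisfy
$$\operatorname{tr}\mathcal G_{11}=x\{b+o(1)\}+O(1/\delta)\sim\sqrt p,\qquad\operatorname{tr}\mathcal G_{22}\sim\sqrt n .$$
Hence $\|\mathcal G\|_F^2\lesssim\sqrt n/\delta\le n^{0.7}$. The left and right singular bases of $Z$ are independent Haar matrices, independent of the singular values.

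*The coupling error is negligible.* By (B.10) and $x\ge\sqrt\mu$,
$$\pm n^{c'}\mathcal D\preceq x-\mathcal Z+O_\prec(n^{-1/6})\preceq O_\prec(n^{c'/2})\,\mathcal G^{-1}.$$
So $\|\mathcal G^{1/2}\mathcal D\mathcal G^{1/2}\|\prec n^{-c'/2}$.

*The whitening error is negligible.* Write $\mathcal G_{11}=O\operatorname{diag}(\mathfrak g_l)O'$, with $O$ Haar and with the $\mathfrak g_l$ decreasing. Then $\mathfrak g_l\lesssim\min(1/\delta,\sqrt n/l)$. Since $\operatorname{tr}\Delta=0$, concentration on the sphere and a net argument show that the leading $l\times l$ block of $O'\Delta O$ has norm $\prec\|\Delta\|\sqrt{l/n}$.

Split the indices into dyadic ranges. Each of the $O(\ln^2n)$ resulting blocks of $\operatorname{diag}(\mathfrak g_l)^{1/2}O'\Delta O\operatorname{diag}(\mathfrak g_l)^{1/2}$ has norm
$$\prec\delta^{-1/2}(\sqrt n/l)^{1/2}\|\Delta\|\sqrt{l/n}=\delta^{-1/2}n^{-1/4}\|\Delta\|,$$
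where $l$ is the largest index in the block. The last term of (B.11) therefore has norm $\prec n^{1/4}\delta^{-1/2}\|\Delta\|\le n^{-c'}$.

*The signal.* Let $\mathcal U=\operatorname{diag}(p^{1/4}U_M,n^{1/4}V_M)$, where $U_M,V_M$ contain the singular vectors of $A^{-1}\mathbf M$ for its boundedly many nonzero singular values. Concentration of quadratic and bilinear forms in Haar vectors gives
$$\mathcal U'\mathcal G\mathcal U=I+o(1)+O_\prec(n^{-1/2}\|\mathcal G\|_F)=I+o(1).$$
By Ostrowski's theorem and $\|\Delta\|\to0$, the nonzero eigenvalues of $\mathcal G^{1/2}\mathcal M\mathcal G^{1/2}$ are $\pm(1+o(1))\sqrt{\vartheta_i}$.

We can now conclude, using the last bound in (B.9) and Weyl's inequality to pass from $AW+\mathbf M$ to $\mathbf Y$.

For (a), take $x=\sqrt u+\delta$. Since $\mathcal K\succeq0$, the matrix (B.11) has at least $k_1+1$ eigenvalues above $1$.

For (b), take $x=\sqrt u-\delta$. Then $\mathcal K=0$, so (B.11) has at most $k_1$ eigenvalues above $1$.

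For (c), take $x=\sqrt u+\delta$ and let $w$ be the top eigenvector of $\mathcal Z$. Then $\mathcal G^{1/2}\mathcal K\mathcal G^{1/2}\succeq2ww'$. Also
$$|w'\mathcal G^{1/2}\mathcal U|\prec\delta^{-1/2}n^{-1/4}\le n^{-0.15},$$
so the columns of $[\mathcal G^{1/2}\mathcal U,w]$ are asymptotically orthonormal. By Ostrowski's theorem, the nonzero eigenvalues of $\mathcal G^{1/2}\mathcal M\mathcal G^{1/2}+2ww'$ are $\pm(1+o(1))\sqrt{\vartheta_i}$ and $2+o(1)$. At least $k_1+1$ of them exceed $1$ by a fixed margin, so the same is true of (B.11). ∎

### B.5 Proofs of the theorems

Since $\kappa\sqrt\mu\,\delta\to0$, we have $(\sqrt u\pm2\delta)^2=u(v+o(1))$. By monotonicity in $v$, Lemma 2 holds at these levels too.

**Proof of Theorem 1.** Under the null, $\vartheta_{k_1+1,\tau}=0$. Lemmas 1(b) and 2 give
$$\liminf P\Big(\max_\tau\hat\lambda_{k_1+1,\tau}\le u\Big)\ge\exp(-e^{-v}).$$

For the reverse inequality, Assumptions B1–B2 and Step 1 of Section B.4 show that each $\vartheta_{k_1,\tau}$ has order $p_1p_2$ in probability. By stationarity of $F_t$,
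$$e_m:=\sup_\tau P(\vartheta_{k_1,\tau}<2)\to0 .$$

Let $\tau_0$ be the first $\tau\ge1$ with $\|Z_{k\tau}\|>\sqrt u+2\delta$. It is independent of the $\vartheta_{i,\tau}$. By stationarity, $P(\tau_0=\tau)$ is nonincreasing in $\tau$, and so it is at most $1/\tau$. For every $\epsilon>0$,
$$P(\tau_0\le T,\ \vartheta_{k_1,\tau_0}<2)\le P(\tau_0\le\epsilon T)+e_m/\epsilon=O(\epsilon)+o(1).$$
Apply Lemma 1(c) at $\tau_0$. The probability that $\max_\tau\hat\lambda_{k_1+1,\tau}>u$ is then at least $P(\tau_0\le T)-o(1)$, which tends to $1-\exp(-e^{-v})$. ∎

**Proof of Theorem 2.** Part (i) follows from Lemmas 1(b) and 2. Part (ii) is Lemma 1(a). ∎

**Proof of Theorem 3.** By Step 1 of Section B.4, $C'Q(\gamma\hat\Omega)^{-1}Q'C=J_C+o_P(p_2)$, and the eigenvalues of $J_C$ have order $p_2$. Up to factors $1+o_P(1)$ that are uniform in $\tau$, the singular values of $\mathbf M_\tau$ are therefore those of the matrix $M$ with blocks
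$$U^{-1/2}(R\tilde F_t+\Lambda\tilde G_t)J_C^{1/2}.$$
Here $\tilde F_t$ and $\tilde G_t$ are the filtered versions of $F_t$ and $G_t1\{t>m+t^*\}$.

Take $\tau=t^*+j$ with $j=o(m)$. Put $M_\perp=\Pi^\perp M$ and $M_0=M-M_\perp$. Since $M_0$ has rank at most $k_1$,
$$\lambda_{k_1+1}(M'M)\le\|M_\perp\|^2,$$
and the right side is nondecreasing in $j$.

In both parts $\|\Lambda\|^2=O(p_1)$. So the last $jk$ columns of $M$ have squared norm $O_P(jp_1p_2)$, whereas $\lambda_{k_1}(M_0'M_0)$ has order $mp_1p_2$. The top right singular vector $f$ of $M_\perp$ is supported on those columns. Hence $|\Pi_0f|=o_P(1)$, where $\Pi_0$ projects onto the row space of $M_0$. With probability tending to one,
$$M'M=M_0'M_0+M_\perp'M_\perp\succeq\|M_\perp\|^2(\Pi_0+ff').$$
Since $\lambda_{k_1+1}(\Pi_0+ff')=1-|\Pi_0f|$, we obtain
$$\vartheta_{k_1+1,t^*+j}=(1+o_P(1))\|M_\perp\|^2/\sqrt{np}.$$

For (ii), take $j=1$. Then $\|M_\perp\|^2\asymp p_2\|\Lambda_\perp G_{m+t^*+1}\|^2$, so $\vartheta_{k_1+1,t^*+1}\to\infty$ in probability. Theorem 2(ii) gives the claim.

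For (i), we have $D_m\to\infty$ and $D_m=o(m)$. For $j\sim(1\pm\epsilon)D_m$, the ergodic theorem and $p_2\|\Lambda\|^2=O(\varrho)$ give $\|M_\perp\|^2=j\varrho(1+o_P(1))$. By Theorem 2(ii), $\hat\tau\le t^*+(1+\epsilon)D_m$ with probability tending to one.

By monotonicity of the upper bound, $\vartheta_{k_1+1,t^*+j}\le1-\epsilon/2$ for all $j\le(1-\epsilon)D_m$, with probability tending to one. By Lemmas 1(b) and 2, an alarm at one of these $o(T)$ times has probability $o(1)$. Finally, the same lemmas give $P(\hat\tau>t^*)\ge1-\alpha-o(1)$, so conditioning on this event does not affect the conclusion. ∎
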